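# Online Caching in Tree Networks at Every Capacity: Approximation, Regret, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial online caching on a tree with $n$ clients, $N$ files, and $\ell$ caches of capacity $C$ arranged in $m$ levels. Joshi et al. (2026) obtained $(1+\epsilon)$-approximate regret $\tilde O(n^{5/4}\sqrt{mCT})$ over $T$ rounds. Their policy needs $C=\Omega(\epsilon^{-2}\log(\ell T/\delta))$, takes time exponential in $m$, and may overfill a cache with probability $\delta$. We give a policy that works for every capacity, never overfills a cache, and has $(1+\epsilon)$-approximate regret

$$O\left(\frac{nmC}{\epsilon}\ln\Big(1+\sqrt{\frac{\min\{N,\epsilon^2T\}}{mC}}\Big)\right)$$

at all times up to $T$, for rewards at most one. This bound is $O(n\sqrt{mCT})$, stays bounded as $T\to\infty$, and has a matching lower bound. When $C\ge\epsilon^{-2}$, the policy runs in polynomial time at every depth. For smaller $C$, the time per round is $2^{O(m\epsilon^{-2}\log(2/\epsilon))}$ times a polynomial. The threshold $\epsilon^{-2}$ is optimal up to a constant factor unless NP = RP. Under Gap-ETH, the exponent is optimal up to the factor $\log(2/\epsilon)$.

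**Keywords:** Network Caching, Approximate Regret, Approximation Schemes, Hardness of Approximation

## 1. Introduction

Content delivery networks often arrange their caches in a hierarchy. A request climbs from a client toward the origin server and stops at the first cache holding the file. Nearby copies save the most traffic, while copies higher up are shared by more clients. An operator must balance these effects without knowing future demand.

Regret against the best static placement is well understood for a single cache (Paschos et al., 2019; Bhattacharjee et al., 2020). In a hierarchy, computing that placement is NP-hard (Poularakis and Tassiulas, 2016), so efficient policies are compared with it up to a multiplicative factor. Li et al. (2021) achieve the factor $e/(e-1)$ on general networks.

The closest work is that of Joshi et al. (2026), who reach the factor $1+\epsilon$ on trees. Their main result (Theorem 5) bounds the approximate regret by

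$$O\big(r_{\max}n^{5/4}\sqrt{mC}\,(\ln Nn)^{1/4}\sqrt T\big),$$

where $r_{\max}$ is the largest reward. It assumes $C=\Omega(\epsilon^{-2}\log(\ell T/\delta))$, uses $2^{O(m)}\mathrm{poly}$ time per round, and respects capacities with probability $1-\delta$. For fixed hardware, its guaranteed accuracy therefore deteriorates as the horizon grows. Appendix A discusses further background and credits the tools we use.

**Our Contributions.** We remove the capacity assumption and show that the resulting guarantees are essentially the best possible.

- *Every capacity.* We achieve the factor $1+\epsilon$ for all $C\ge1$, with capacities always respected. For fixed $\epsilon$, a round takes $2^{O(m)}\mathrm{poly}$ time, which is polynomial at logarithmic depth. The main new ingredient is a family of short, nested candidate lists that contains a near-optimal placement.
- *Every depth.* When $C\ge\epsilon^{-2}$, a round takes polynomial time on all trees. For every $C\ge2$, we beat the factor $e/(e-1)$ in polynomial time.
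- *Optimal regret.* We remove the factor $(n\ln Nn)^{1/4}$ from the bound above, and our bound stops growing once $T\ge N/\epsilon^2$. A lower bound matches it up to a constant.
- *Matching hardness.* If $C$ is below a small constant times $\epsilon^{-2}$, polynomial time is impossible unless NP = RP, and time $2^{\Omega(mC)}$ is necessary under Gap-ETH.

Section 2 fixes the model, Section 3 gives two offline algorithms, and Section 4 states the main theorem and the lower bounds. The longer proofs are in Appendices B–E.

## 2. System Model

We use the model of Joshi et al. (2026), allowing unequal capacities and depths. A rooted tree has the source at its root, $n$ clients at its leaves, and $\ell$ caches at its other nodes. There are $N$ files of equal size. Cache $v$ has capacity $C_v\in[N]$ and rational reward $r_v>0$. (Caches of reward zero can be removed.) Let $r_{\max}=\max_v r_v$.

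The caches above client $i$, nearest first, form $\mathrm{Path}(i)=(c_{i,1},\dots,c_{i,m_i})$. Rewards are non-increasing in this order. Set

$$m=\max_i m_i,\qquad C=\min_v C_v,\qquad K=\max_i\sum_{v\in\mathrm{Path}(i)}C_v .$$

A network is *uniform* if all $C_v=C$ and all $m_i=m$. In that case $K=mC$.

A configuration $Y$ assigns a set $Y_v\subseteq[N]$ to each cache. It is *feasible* if $|Y_v|\le C_v$ for all $v$. Unused slots may be filled arbitrarily, since this never lowers a reward. The *reward vector* of $Y$ is

$$w_{if}(Y)=\max\{r_v: v\in\mathrm{Path}(i),\ f\in Y_v\},$$

where an empty maximum is zero. A feasible $Y$ has $\|w(Y)\|_1\le r_{\max}nK$.

For demands $X\in\mathbb Q_{\ge0}^{n\times N}$, let $F_X(Y)=\langle X,w(Y)\rangle$, and let $\mathrm{OPT}(X)$ be its maximum over feasible $Y$. An *$\alpha$-oracle* takes $X$ and returns a feasible $Y$ with $\alpha F_X(Y)\ge\mathrm{OPT}(X)$.

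In round $t$, the policy chooses a feasible $Y(t)$, and then each client requests one file. Let $z(t)\in\{0,1\}^{n\times N}$ indicate these requests. The adversary is oblivious, and changing configurations is free. The $\alpha$-approximate regret after $t$ rounds is

$$\mathrm{Reg}_t(\alpha)=\mathrm{OPT}\Big(\sum_{\tau\le t}z(\tau)\Big)-\alpha\,\mathbb E\sum_{\tau\le t}\langle z(\tau),w(Y(\tau))\rangle .$$

In upper bounds, "poly" denotes a polynomial of absolute degree in $n,\ell,N,1/\epsilon$ and the bit length of the numerical input.

## 3. Efficient Offline Algorithms for Tree Networks

We build two deterministic oracles. The first samples from a compact relaxation without loss (Section 3.1) and then trims overfull caches (Section 3.2). It is accurate when $C$ is large. The second restricts each cache to a candidate list (Section 3.3) and optimizes over those lists (Section 3.4). It is fast when $K$ is small.

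### 3.1. Fractional Placement and Lossless Sampling

Put $\Delta_{ik}=r_{c_{i,k}}-r_{c_{i,k+1}}\ge0$, where the source has reward zero. The standard concave relaxation (Ageev and Sviridenko, 2004; Ioannidis and Yeh, 2016) maximizes

$$\Lambda(x)=\sum_{i,f}X_{if}\sum_{k=1}^{m_i}\Delta_{ik}\min\Big\{1,\sum_{j\le k}x_{c_{i,j},f}\Big\}\tag{1}$$

over $x\in[0,1]^{\ell\times N}$ with $\sum_f x_{vf}\le C_v$ for all $v$. This is a linear program of polynomial size. It agrees with $F_X$ at indicator vectors of configurations, so its optimum is at least $\mathrm{OPT}(X)$.

Let $P_{vf}$ be the sum of $x_{uf}$ over the caches $u$ strictly above $v$. Draw independent uniform offsets $\theta_f\in[0,1)$, one per file, and define

$$S_v=\{f:\ [P_{vf},P_{vf}+x_{vf})\cap(\theta_f+\mathbb Z)\ne\emptyset\}.\tag{2}$$

**Lemma 1.** *The possibly infeasible configuration $S$ satisfies $\Pr[f\in S_v]=x_{vf}$ and $\mathbb E F_X(S)=\Lambda(x)$.*

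**Proof.** An interval of length $y$ meets $\theta_f+\mathbb Z$ with probability $\min\{1,y\}$, which gives the first claim. The intervals of $c_{i,1},\dots,c_{i,k}$ are consecutive. Hence at least one of these caches holds $f$ with probability $\min\{1,\sum_{j\le k}x_{c_{i,j},f}\}$. Multiply by $X_{if}\Delta_{ik}$ and sum. ∎

### 3.2. Integral Allocation with Hard Capacities

Each overfull cache keeps its most valuable copies. We bound the expected value discarded, so no union bound over caches or rounds is needed. Write

$$\rho_c=\frac{c^ce^{-c}}{c!}\le\frac1{\sqrt{2\pi c}} .$$

**Theorem 2.** *Every tree network has a deterministic $(1-\rho_C)^{-1}$-oracle running in polynomial time.*

The algorithm and proof are in Appendix C.

### 3.3. Nested Candidate Lists

Fix $\gamma\in(0,1/5]$ and put $L=\lceil2/\gamma^3\rceil$. Round each reward down to the nearest value $\hat r_v=r_{\max}(1+\gamma)^{-j}$ with $j$ a nonnegative integer. Rounding preserves monotonicity, and the rounded objective satisfies $\hat F\le F_X\le(1+\gamma)\hat F$.

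Add $LK$ dummy files of zero demand. Let $D_{vf}=\sum_{i:\,v\in\mathrm{Path}(i)}X_{if}$ be the demand for $f$ below $v$. Process the caches from the top down:

1. If the parent $u$ of $v$ is a cache with $\hat r_u=\hat r_v$, set $U_v^-=U_u$. Otherwise set $U_v^-=\emptyset$.
2. Let $G_v$ consist of the $LC_v$ files outside $U_v^-$ with the largest $D_{vf}$, breaking ties arbitrarily.
3. Set $U_v=U_v^-\cup G_v$.

**Lemma 3.** *Some feasible $Y$ with $Y_v\subseteq U_v$ for all $v$ satisfies $\hat F(Y)\ge(1-\gamma)^2\hat F(Y^*)$, where $Y^*$ is a feasible maximizer of $\hat F$.*

The proof (Appendix D.1) replaces the unlisted files of $Y_v^*$ by random members of $G_v$. Along a path, a file belongs to at most one set $G_v$ per rounded reward. The replacements therefore interfere little, however deep the tree is.

### 3.4. An Approximation Scheme for Every Capacity

Consider the first few caches of one rounded reward on a downward path. If their total capacity is $k$, they all draw from one list of $Lk$ files. Clients below them depend only on the union of their contents, which has at most $(eL)^k$ possible values. This yields a dynamic program (Appendix D.2).

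**Theorem 4.** *For every $\epsilon\in(0,1]$, every tree network has a deterministic $(1+\epsilon)$-oracle running in time $(2/\epsilon)^{O(K)}\mathrm{poly}$.*

## 4. Online Algorithm

The policy keeps a target reward for each client–file pair and raises it multiplicatively when the pair is requested. Before each round, it uses the oracle to find a distribution over feasible configurations that nearly meets all targets. It lowers targets whenever the oracle certifies that no static configuration can meet them. This follows the projection-and-decomposition approach of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018).

For $\epsilon\in(0,1]$ and $T\ge1$, define

$$\sigma=\sqrt{\frac{\min\{N,\epsilon^2T\}}{K}},\qquad B_T=\frac{r_{\max}nK}{\epsilon}\ln(1+\sigma).$$

**Lemma 5.** *Given a deterministic $\alpha$-oracle with rational $\alpha\in[1,2]$, Algorithm 2 plays only feasible configurations and satisfies $\mathrm{Reg}_t(\alpha+\epsilon/3)=O(B_T)$ for every $t\le T$. Each round uses poly time and poly many oracle calls, with bounds independent of $T$.*

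Algorithm 2 and its analysis are in Appendix E. We can now state the main result.

**Theorem 6 (Main theorem).** *For every tree network, $\epsilon\in(0,1]$ and $T\ge1$, there is a policy that never violates a capacity and satisfies, for every request sequence and every $t\le T$,*

$$\mathrm{Reg}_t(1+\epsilon)=O(B_T)\le O\left(r_{\max}\,n\min\Big\{\sqrt{KT},\ \frac K\epsilon\ln\big(1+\sqrt{N/K}\big)\Big\}\right).$$

*Its time per round is poly if $C\ge\epsilon^{-2}$, and $(2/\epsilon)^{O(K)}\mathrm{poly}$ otherwise. On uniform networks of any capacity, the time per round is thus at most $2^{O(m\epsilon^{-2}\log(2/\epsilon))}\mathrm{poly}$.*

**Proof.** Apply Lemma 5 with $\alpha=1+2\epsilon/3$. If $C\ge\epsilon^{-2}$, then $\rho_C\le2\epsilon/5$ and $(1-\rho_C)^{-1}\le\alpha$, so Theorem 2 supplies the oracle. Otherwise use Theorem 4 with accuracy $2\epsilon/3$. In this second case, a uniform network has $K=mC<m\epsilon^{-2}$. The displayed estimate of $B_T$ follows from $\ln(1+\sigma)\le\sigma\le\epsilon\sqrt{T/K}$ and $\sigma\le\sqrt{N/K}$. ∎

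Using Theorem 2 as the oracle at every capacity gives the following.

**Corollary 7.** *Every tree network has a feasible policy with poly time per round and $\mathrm{Reg}_t\big((1-\rho_C)^{-1}+\epsilon\big)=O(B_T)$ for all $t\le T$.*

The factor $(1-\rho_C)^{-1}$ equals the known $e/(e-1)$ at $C=1$. It is below $1.38$ at $C=2$ and is $1+O(C^{-1/2})$ in general.

**Optimality of the regret:** The next bound holds regardless of running time (Appendix E.3). It concerns guarantees valid at all times up to $T$, as in Theorem 6. This formulation is needed because approximate regret at one very late time can be negative.

**Theorem 8.** *Take any uniform network with all rewards equal to $r_{\max}$. Let $0<\epsilon\le1/4$, $N\ge2K$ and $T\ge K$. For every feasible policy, some request sequence and some $t\le T$ give $\mathrm{Reg}_t(1+\epsilon)\ge B_T/50$.*

**Optimality of the running time:** Call a feasible policy a *$(1+\epsilon)$-learner* if, given any horizon $T$, it guarantees $\mathrm{Reg}_T(1+\epsilon)\le P(n,\ell,N)\,T^{1-\kappa}$ for a fixed polynomial $P$ and a fixed $\kappa>0$.

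**Theorem 9.** *There are absolute constants $c_0,c_1>0$ with the following property. Fix $C$ and $\epsilon$ with $C\le c_0^2/\epsilon^2$, and consider uniform networks of capacity $C$ with unit rewards.*

1. *Unless NP = RP, no $(1+\epsilon)$-learner uses $(n\ell NT)^{O(1)}$ time per round.*
2. *Under randomized Gap-ETH, none uses $2^{c_1mC}(n\ell NT)^{O(1)}$ time per round.*

The proof is in Appendix B. Part 1 and Corollary 7 show that the best polynomial-time factor is $1+\Theta(C^{-1/2})$, unless NP = RP. For small $\epsilon$, part 2 with $C=\lfloor c_0^2/\epsilon^2\rfloor$ gives the lower bound $2^{\Omega(m/\epsilon^2)}$.

## 5. Conclusion

Near-optimal online caching on a tree is possible with small caches and strict capacity constraints. Capacity governs the computational cost: polynomial time suffices above order $\epsilon^{-2}$, while below it, under Gap-ETH, exponential dependence on depth is unavoidable. We leave open the exact polynomial-time factor for each $C$, and whether the factor $\log(2/\epsilon)$ can be removed from the exponent.

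## Appendix A. Related Work

Sampling each file's placement independently from an exact per-file relaxation is the approach of Joshi et al. (2026). They solve an exponentially large program through graphical-model inference. Lemma 1 shows that the usual compact relaxation suffices. Rule (2) is systematic sampling (Madow, 1949), applied along paths. Paria and Sinha (2021) apply such sampling across the files of one cache. The constant $1-\rho_C$ is the correlation-gap ratio of a uniform matroid (Yan, 2011), and it also governs maximum multi-coverage (Barman et al., 2020).

Random replacement by high-value candidates comes from approximate kernels for coverage (Manurangsi, 2019; Huang and Sellier, 2022; Sellier, 2023). Sellier's kernel gives $O(mC/\epsilon)$ candidates per cache in a uniform network. Combining it with a tree dynamic program takes $(m/\epsilon)^{O(mC)}\mathrm{poly}$ time, which is superpolynomial at logarithmic depth. Our nested lists remove $m$ from the base. Pintér and Stangl (2026) give an exact algorithm for network caching parameterized by the total number of caches.

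The reductions of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) give approximate regret of order $\sqrt T$. It is known that multiplicative slack allows horizon-independent regret for experts (see Foster et al., 2016). Our shifted entropy interpolates between additive and multiplicative updates, as the regularizer of Ghai et al. (2020) does. The halving phases in Theorem 8 are in the spirit of Ben-David et al. (2009).

Poularakis and Tassiulas (2016) and Joshi et al. (2026) prove NP-hardness of exact placement. Theorem 9 quantifies the hardness in terms of capacity. It amplifies a constant gap into a square-root deviation, an idea used for discrepancy by Charikar et al. (2011).

## Appendix B. Problem Complexity and Hardness

A *3CNF-5 formula* has three distinct variables in each clause and five occurrences of each variable. For an absolute $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas (YES) from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses (NO) (Feige, 1998).

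Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for some constant gap, the corresponding problem for general 3CNF formulas with $p$ clauses requires randomized time $2^{\Omega(p)}$. The reductions to 3CNF-5 (Papadimitriou and Yannakakis, 1991; Feige, 1998) have linear size. After decreasing $\gamma_0$ if necessary, Gap-ETH therefore excludes time $O(2^{\delta_0p})$ for the 3CNF-5 problem, for some $\delta_0>0$.

We use a standard fourth-moment estimate (see Berger, 1997).

**Lemma 10.** *Let $Z$ be a sum of independent mean-zero variables, each of absolute value at most $b$, with total variance $V>0$. Then $\mathbb E|Z|\ge V/\sqrt{3V+b^2}$.*

**Proof.** Expansion gives $\mathbb EZ^4\le3V^2+b^2V$. Hölder's inequality gives $V\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. ∎

From now on, $C$ is fixed and the number $p$ of clauses exceeds a sufficiently large constant depending on $C$. Smaller formulas are solved directly. Put $\gamma_1=\gamma_0/50$ and $c_0=\gamma_1/364$.

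**Lemma 11.** *From a 3CNF-5 formula one can construct, in polynomial time, a 6-regular multi-hypergraph on a vertex set $\mathcal V$ with $M\in[p,10p]$ nonempty edges of size at most 7, such that:*

1. *$k=|\mathcal V|-M/6$ is a positive multiple of $C$, and $k+C\le7p$;*
2. *in the YES case, some $A\subseteq\mathcal V$ with $|A|=M/6$ meets every edge exactly once;*
3. *in the NO case, every $A\subseteq\mathcal V$ has $|e\cap A|\ne1$ for at least $\gamma_1M$ edges $e$.*

**Proof.** Create a vertex $(x,b)$ for each variable $x$ and value $b\in\{0,1\}$. Create a vertex $(c,a)$ for each clause $c$ and each of its seven satisfying assignments $a$. Add these edges:

- for each variable, one edge consisting of its two vertices;
- for each clause, three copies of the edge consisting of its seven vertices;
- for each occurrence of $x$ in $c$ and each $b$, the edge $\{(c,a):a(x)=b\}\cup\{(x,1-b)\}$.

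Every vertex has degree six. There are $41p/5$ vertices and $48p/5$ edges, so $k=33p/5$.

Adding two new vertices and six copies of the edge joining them increases $k$ by one. Add fewer than $C$ such gadgets to make $k$ divisible by $C$. The size bounds then hold for large $p$.

Given a satisfying assignment, put into $A$ all variable and clause vertices agreeing with it, together with one vertex per gadget. Every edge is met exactly once, and regularity gives $|A|=M/6$.

Conversely, take any $A$, and call an edge *bad* if $|e\cap A|\ne1$. Each variable edge that is not bad specifies a value for its variable. Assign the other variables arbitrarily. Consider a clause $c$ for which none of its clause edges, occurrence edges or variables' edges is bad. Then $A$ contains some $(c,a)$. The occurrence edges force $(x,1-a(x))\notin A$ for each variable $x$ of $c$. Thus the assignment agrees with $a$ and satisfies $c$.

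A bad edge affects at most five clauses. In the NO case, at least $\gamma_0p/5\ge\gamma_1M$ edges are therefore bad. ∎

**The network.** Below the source, place a chain of $k/C$ caches. For each tuple $i=(e_1,\dots,e_C)$ of edges, attach one cache to the bottom of the chain, with a single client $i$ beneath it. All capacities are $C$, all rewards are one, and the library is $\mathcal V$.

Let $R_i=e_1\cup\dots\cup e_C$. Set $X_{if}=1/|R_i|$ for $f\in R_i$, and $X_{if}=0$ otherwise. The network is uniform, has $n=M^C$ clients, and satisfies $mC=k+C\le7p$.

**Lemma 12.** *Let $g=c_0/\sqrt C$. In the YES case, one feasible configuration serves every file of $R_i$ to every client $i$. In the NO case, $\mathrm{OPT}(X)\le(1-2g)n$.*

**Proof.** In the YES case, store $\mathcal V\setminus A$ in the chain. Store $R_i\cap A$, which has at most $C$ files, in the cache of client $i$.

In the NO case, fix a feasible configuration. The chain omits at least $M/6$ files. Let $A$ consist of exactly $M/6$ of them. Client $i$ has total demand one and misses demand at least $(|R_i\cap A|-C)^+/(7C)$.

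Choose $i$ uniformly and put $Z=\sum_{j=1}^C(|e_j\cap A|-1)$. The summands are independent and bounded by 6 in absolute value. They have mean zero by regularity and variance at least $\gamma_1$ by Lemma 11. The bound in Lemma 10 increases with $V$, so

$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\ge\frac{\gamma_1C}{2\sqrt{3\gamma_1C+36}}\ge\frac{\gamma_1\sqrt C}{13}.$$

If the $e_j$ are pairwise disjoint, then $|R_i\cap A|-C=Z$. Two random edges intersect with probability at most $42/M$, so disjointness fails with probability at most $21C^2/M$. Since $Z\le6C$, for large $p$ we obtain

$$\mathbb E(|R_i\cap A|-C)^+\ge\frac{\gamma_1\sqrt C}{13}-\frac{126C^3}{M}\ge\frac{\gamma_1\sqrt C}{26}.$$

The average missed demand is thus at least $\gamma_1/(182\sqrt C)=2g$. ∎

**Proof of Theorem 9.** The hypothesis says that $\epsilon\le g$. Run the learner on this network for $T=\lceil(2P/g)^{1/\kappa}\rceil$ rounds, so that its regret is at most $gT/2$. Client $i$ makes independent uniform requests from $R_i$. Accept the formula if some played configuration has $F_X(Y(t))>(1-2g)n$. By Lemma 12, a NO instance is never accepted.

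In the YES case, the static optimum is $nT$ for every realization of the requests. Since $Y(t)$ is independent of $z(t)$ and $\mathbb Ez(t)=X$,

$$\frac1T\sum_{t\le T}\mathbb EF_X(Y(t))\ge\frac{1-g/2}{1+g}\,n\ge(1-3g/2)n .$$

Apply Markov's inequality to $n-F_X(Y(t))\ge0$ at a uniformly random $t$. The test accepts with probability at least $1/4$, and repetition amplifies this.

For fixed $C$, both $T$ and the network size are polynomial in $p$. This proves part 1. In part 2, the test takes time $2^{7c_1p}p^{O(1)}$, which contradicts Gap-ETH for $c_1=\delta_0/8$. ∎

## Appendix C. Integral Allocation with Hard Capacities

**Algorithm 1: Sample and Trim**

1. Compute an optimal solution $x$ of (1), and draw $S$ by (2).
2. Let $W_{vf}=r_v\sum_iX_{if}$, where the sum is over clients whose first copy of $f$ in $S$ is at $v$.
3. Let $Y_v$ consist of the $\min\{C_v,|S_v|\}$ files of $S_v$ with the largest $W_{vf}$.

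We include a proof of the following known inequality (Yan, 2011).

**Lemma 13.** *Let $Z$ be a sum of independent Bernoulli variables with $\mu=\mathbb EZ\le c$, where $c$ is a positive integer. Then $\mathbb E\min\{Z,c\}\ge(1-\rho_c)\mu$.*

**Proof.** A concave function $g$ on the nonnegative integers satisfies $g(j)\le g(0)+j(g(1)-g(0))$, with equality at $j=0,1$. Replacing a Bernoulli summand by an independent Poisson variable of the same mean therefore cannot increase $\mathbb E\min\{Z,c\}$. Thus this expectation is at least $\phi(\mu)=\mathbb E\min\{\mathrm{Poi}(\mu),c\}$.

The derivative $\phi'(\mu)=\Pr[\mathrm{Poi}(\mu)<c]$ decreases, and $\phi(0)=0$. Hence $\phi(\mu)\ge\mu\phi(c)/c$. Finally, telescoping gives

$$c-\phi(c)=\sum_{j<c}(c-j)\frac{e^{-c}c^j}{j!}=c\rho_c .\qquad∎$$

**Proof of Theorem 2.** The output is feasible. Let $Z_v(y)=|\{f:W_{vf}>y\}|$ for $y\ge0$. Each retained copy still serves the requests it served in $S$, so

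$$F_X(Y)\ge\Gamma:=\sum_v\sum_{f\in Y_v}W_{vf}=\sum_v\int_0^\infty\min\{Z_v(y),C_v\}\,dy .$$

The variable $W_{vf}$ depends only on $\theta_f$ and vanishes unless $f\in S_v$. Hence $Z_v(y)$ is a sum of independent Bernoulli variables, with mean at most $\sum_fx_{vf}\le C_v$. Also, $\rho_c$ decreases, because $\rho_{c+1}/\rho_c=(1+1/c)^c/e<1$. Lemmas 13 and 1 give

$$\mathbb E\Gamma\ge(1-\rho_C)\sum_{v,f}\mathbb EW_{vf}=(1-\rho_C)\Lambda(x)\ge(1-\rho_C)\mathrm{OPT}(X).$$

To derandomize, note that the placement of $f$ changes only when $\theta_f$ crosses an interval endpoint modulo one. It therefore has at most $2\ell+1$ outcomes, with explicit rational probabilities. In particular, the $W_{vf}$ take polynomially many values.

After any offsets have been fixed, convolution computes the distribution of $Z_v(y)$ on each interval between consecutive such values. Conditional expectations of $\Gamma$ are thus computable in polynomial time. Fix the offsets one at a time without decreasing this expectation. ∎

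## Appendix D. Candidate Lists and Dynamic Programming

### D.1. Proof of Lemma 3

Put $I_v=Y_v^*\cap U_v$ and $O_v=Y_v^*\setminus U_v$. Independently for each $v$, choose a uniformly random $H_v\subseteq G_v$ of size $|O_v|$. Then $Y_v=I_v\cup H_v$ defines a feasible configuration within the lists. Each file of $G_v$ is chosen with probability

$$p_v=\frac{|O_v|}{LC_v}\le\frac1L .$$

Adding $f$ to cache $v$ increases $\hat F$ by at most $\hat r_vD_{vf}$. Every file of $G_v$ has at least as much demand below $v$ as every file of $O_v$. Therefore

$$\hat F(Y^*)\le\hat F(I)+\sum_v\hat r_vp_v\sum_{f\in G_v}D_{vf}=\sum_{i,f}X_{if}(a_{if}+h_{if}).\tag{3}$$

Here $a_{if}$ is the rounded reward of $(i,f)$ under $I$, and

$$h_{if}=\sum_{v\in J_{if}}p_v\hat r_v,\qquad J_{if}=\{v\in\mathrm{Path}(i):f\in G_v\}.$$

Fix $(i,f)$ and drop these subscripts. We show that its expected rounded reward under $Y$ is at least $(1-\gamma)^2(a+h)$.

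Caches of equal rounded reward are consecutive on a path, so their sets $G_v$ are disjoint. The caches in $J$ therefore have distinct rounded rewards. Let $J'=\{v\in J:\hat r_v>a/\gamma\}$ and $h'=\sum_{v\in J'}p_v\hat r_v$. Summing a geometric series gives

$$h-h'\le\frac1L\cdot\frac a\gamma\cdot\frac{1+\gamma}\gamma\le\gamma a.\tag{4}$$

Let $\chi_v$ indicate $f\in H_v$, and let $R=\max_{v\in J'}\chi_v\hat r_v$, with $R=0$ if $J'$ is empty. We have

$$R\ge\sum_{v\in J'}\chi_v\Big(\hat r_v-\sum_{u\in J':\,\hat r_u<\hat r_v}\chi_u\hat r_u\Big).$$

Indeed, the subtraction at the largest selected reward already cancels all other selected rewards. By independence and another geometric series,

$$\mathbb ER\ge\Big(1-\frac1{L\gamma}\Big)h'\ge(1-\gamma)h'.$$

Either $R=0$ or $R>a/\gamma$. In both cases, $\max\{a,R\}\ge a+(1-\gamma)R$. By (4), the expected rounded reward is therefore at least

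$$a+(1-\gamma)^2(h-\gamma a)\ge(1-\gamma)^2(a+h).$$

Summing with weights $X_{if}$ and using (3) gives $\mathbb E\hat F(Y)\ge(1-\gamma)^2\hat F(Y^*)$. Some outcome attains this bound. ∎

### D.2. Proof of Theorem 4

Take $\gamma=\epsilon/5$. We maximize $\hat F$ exactly over feasible configurations with $Y_v\subseteq U_v$.

Split the caches on the path from the source to $v$, including $v$, into maximal blocks of equal rounded reward. The *state at $v$* records, for each block, the union of its contents.

Suppose a block has total capacity $k$ and lowest cache $u$. Its lists are nested, so its union is a subset of $U_u$ of size at most $k$. Since $|U_u|=Lk$, there are at most

$$\sum_{j\le k}\binom{Lk}{j}\le(eL)^k$$

possibilities. Hence there are at most $(eL)^K$ states at $v$. The same bound covers the number of choices of $Y_v$.

A state $\omega$ at the parent of $v$, together with $Y_v$, determines a state $\omega\oplus Y_v$ at $v$. For a client $i$, the state $\omega$ at its parent determines its total rounded reward $V(i,\omega)$. For a cache $v$, compute

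$$V(v,\omega)=\max_{Y_v\subseteq U_v,\ |Y_v|\le C_v}\ \sum_{u\text{ child of }v}V(u,\omega\oplus Y_v).$$

Different child subtrees share neither caches nor clients. By induction, $V(v,\omega)$ is the best rounded reward of the clients below $v$, given $\omega$. Starting from the empty state at the source and tracing back yields an optimal listed configuration. The time is $(eL)^{2K}\mathrm{poly}=(2/\epsilon)^{O(K)}\mathrm{poly}$.

Delete the dummy files. By Lemma 3, the result satisfies

$$F_X(Y)\ge\frac{(1-\gamma)^2}{1+\gamma}\,\mathrm{OPT}(X)\ge\frac{\mathrm{OPT}(X)}{1+5\gamma},$$

where the last inequality holds for $\gamma\le1/5$. ∎

## Appendix E. Online Algorithm and Regret Analysis

Throughout this appendix, rescale rewards so that $r_{\max}=1$.

### E.1. Online Algorithm

Index the $d=nN$ client–file pairs by $j$. Write $[y]_2$ for the largest integer power of two that is at most $y$, allowing negative exponents. Choose a shift $\beta$ and an initial value $b$ as follows:

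- If $\epsilon^2T\le N$, set $b=\beta=[1/(\sigma+\sigma^2)]_2$.
- Otherwise, set $\beta=0$ and $b=[1/(1+\sigma^2)]_2$.

The second choice does not depend on $T$. The remaining parameters are

$$\eta=\frac\epsilon{36},\quad\delta=\frac\eta d,\quad Q=2\beta+8,\quad s=\Big[\frac{\delta^2}{dQ}\Big]_2,\quad\xi=\Big[\min\Big\{b,\frac{s\delta^2}{4d}\Big\}\Big]_2 .$$

Let $\lceil y\rceil_\xi$ denote rounding up to a multiple of $\xi$. For a distribution $\mu$ over feasible configurations and a vector $q$, put

$$\bar w=\alpha\,\mathbb E_{Y\sim\mu}w(Y),\qquad X=(q-\beta\mathbf 1-\bar w)^+ .$$

The target is $q-\beta\mathbf 1$, and $X$ is its unmet part. Both $\bar w$ and $X$ are recomputed after each update. Unmarked norms are Euclidean.

**Algorithm 2: Online Allocation by Multiplicative Targets**

Initialize $q=b\mathbf 1$. In each round:

1. Let $\mu$ be the point mass at the empty configuration.
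2. While $\|X\|>\delta$, call the oracle on $X$ to obtain $Y$, and put $a=\alpha w(Y)$.
   - **Mix.** If $\langle X,a-\bar w\rangle\ge\|X\|^2/2$, multiply $\mu$ by $1-s$ and add mass $s$ at $Y$.
   - **Shrink.** Otherwise, set $q_j\leftarrow\lceil(1-sX_j)q_j\rceil_\xi$ for all $j$.
3. Play a configuration drawn from $\mu$, and observe the requests.
4. **Grow.** For each requested pair $j$, set $q_j\leftarrow\lceil(1+\eta)q_j\rceil_\xi$.

Every played configuration is feasible. For a fixed request sequence, all values of $q$ and $\mu$ are deterministic.

### E.2. Regret Analysis: Proof of Lemma 5

**Invariant.** Every $q_j$ is a multiple of $\xi$ in $(0,Q]$. This holds initially. It implies $sX_j\le sQ\le1/4$, so a shrink step keeps $q$ positive. A shrink step increases no coordinate, because the old values lie on the grid. When the loop ends,

$$q_j\le\beta+\bar w_j+\delta\le\beta+3.\tag{5}$$

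Growth therefore leaves $q_j\le Q$.

**Running time.** We claim that each loop iteration decreases $\|X\|^2+\|q\|_1$ by at least $s\delta^2/2$.

After a mix step, the new deficit is coordinatewise at most $(X-s(a-\bar w))^+$. Since $a,\bar w\in[0,2]^d$ and $s\le\delta^2/(8d)$, its squared norm is at most

$$\|X\|^2-s\|X\|^2+4ds^2\le\|X\|^2-s\delta^2/2 .$$

In a shrink step, $X$ does not increase. Since $q_j\ge X_j$, the norm $\|q\|_1$ falls by at least $s\|X\|^2-d\xi\ge s\delta^2/2$. This proves the claim.

The quantity starts each round at no more than $2dQ^2$, so there are at most $4dQ^2/(s\delta^2)$ iterations. We have $\beta\le\sqrt K/\epsilon$, $1/b\le8N$ and $K\le\ell N$. Thus the iteration count and $1/\xi$ are polynomial, independently of $T$. The vector $q$ stays on a bounded grid. The bit lengths of $\mu$ and $\bar w$ grow at most linearly within a round and are then reset. All computations and oracle inputs therefore have polynomial size.

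**Potential.** Fix $t\le T$. Let $w^*$ be the reward vector of the best static configuration for the first $t$ rounds, and put $y=w^*+\beta\mathbf 1$. With $0\ln0=0$, define

$$\Phi(q)=\sum_j\Big(y_j\ln\frac{y_j}{q_j}-y_j+q_j\Big)\ge0 .$$

Since $\partial\Phi/\partial q_j\le1$, rounding one coordinate up increases $\Phi$ by at most $\xi$. Mix steps leave $\Phi$ unchanged.

In a shrink step, the oracle guarantee and the failed test give

$$\langle X,w^*\rangle\le\langle X,a\rangle<\langle X,\bar w\rangle+\|X\|^2/2 .$$

Also $\langle X,q-\beta\mathbf 1-\bar w\rangle=\|X\|^2$. Hence $\langle X,q-y\rangle>\|X\|^2/2$. Use $-\ln(1-u)\le u+u^2$ for $u\in[0,1/2]$, together with $sy_j\le sQ\le1/4$. The change in $\Phi$ is at most

$$-s\langle X,q-y\rangle+s^2\sum_jy_jX_j^2+d\xi\le-\frac s4\|X\|^2+\frac{s\delta^2}4\le0 .$$

In a growth step, each requested coordinate changes $\Phi$ by at most $\eta q_j-y_j\ln(1+\eta)+\xi$. By (5), $\xi\le\eta\delta$ and $\ln(1+\eta)\ge\eta/(1+\eta)$, this is at most

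$$\eta(\bar w_j+\beta+2\delta)-\frac\eta{1+\eta}(w_j^*+\beta).$$

Let $O$ be the static optimum and $A$ the policy's expected reward over the first $t$ rounds. Let $\Phi_0=\Phi(b\mathbf 1)$. Summing over the $nt$ requests and using $\Phi\ge0$ yields

$$O\le(1+\eta)\alpha A+\eta\beta nt+4\delta nt+\frac{2\Phi_0}\eta .$$

Choose a client below a cache of reward one, and store that client's most requested file there. This shows $O\ge t/N$, so $\delta nt\le\eta O$. Moreover, $(1-4\eta)^{-1}\le9/8$ and

$$\frac{(1+\eta)\alpha}{1-4\eta}\le\alpha+12\eta=\alpha+\frac\epsilon3 .$$

Consequently,

$$\mathrm{Reg}_t(\alpha+\epsilon/3)\le\frac98\Big(\eta\beta nT+\frac{2\Phi_0}\eta\Big).\tag{6}$$

**The case $\epsilon^2T\le N$.** Here $\sigma^2=\epsilon^2T/K$ and $b=\beta$. Since $\beta\ln(1+w_j^*/\beta)\le w_j^*\le1$,

$$\Phi_0\le\sum_jw_j^*\ln(1+1/\beta)\le nK\ln(1+2\sigma+2\sigma^2)\le3nK\ln(1+\sigma).$$

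Furthermore,

$$\eta\beta nT\le\frac{nK}\epsilon\cdot\frac\sigma{1+\sigma}\le B_T .$$

**The case $\epsilon^2T>N$.** Here $\sigma^2=N/K$ and $\beta=0$. We have

$$\Phi_0\le\sum_jw_j^*\Big(\ln\frac1b-1\Big)+nNb\le nK\ln(1+\sigma^2)+\frac{nK\sigma^2}{1+\sigma^2}\le4nK\ln(1+\sigma).$$

In both cases, the right side of (6) is at most $326B_T$. ∎

### E.3. Regret Lower Bound: Proof of Theorem 8

All clients will request the same file in each round. A static configuration can serve any $K=mC$ chosen files to everyone, by storing one group of $C$ files at each level. Set

$$\lambda=\Big\lfloor\min\Big\{\frac1{16\epsilon^2},\frac TK\Big\}\Big\rfloor,\qquad h=\Big\lfloor\log_2\min\Big\{\frac NK,\ 1+\frac T{\lambda K}\Big\}\Big\rfloor .$$

The hypotheses imply $\lambda,h\ge1$.

Start with $K2^h\le N$ live files and run $h$ phases. In a phase with $2P$ live files, group them into $P$ pairs and issue $\lambda P$ independent uniform requests among them. The more requested file of each pair survives, with ties broken by a fair coin. This process does not depend on the policy. It lasts $t=\lambda K(2^h-1)\le T$ rounds and leaves $K$ files.

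A client's path holds at most $K$ files. The policy's expected reward in a phase is therefore at most

$$n\cdot\lambda P\cdot\frac K{2P}=\frac{nK\lambda}2 .$$

Within a pair, the sum of the two request counts has mean $\lambda$. Their difference is a sum of independent mean-zero variables in $\{-1,0,1\}$, with total variance $\lambda$. By Lemma 10, its expected absolute value is at least $\sqrt\lambda/2$. The winner's expected count is thus at least $\lambda/2+\sqrt\lambda/4$.

Given the history through this phase, each of its $P$ winners survives to the end with probability $K/P$, by symmetry. The static configuration holding the final survivors therefore earns at least $nK(\lambda/2+\sqrt\lambda/4)$ per phase in expectation. Since $\epsilon\sqrt\lambda\le1/4$,

$$\mathbb E\,\mathrm{Reg}_t(1+\epsilon)\ge nKh\Big(\frac{\sqrt\lambda}4-\frac{\epsilon\lambda}2\Big)\ge\frac{nKh\sqrt\lambda}8 .$$

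If $T/K\le1/(16\epsilon^2)$, then

$$h\sqrt\lambda\ge\sqrt{\frac T{2K}}\ge\frac{\ln(1+\sigma)}{\sqrt2\,\epsilon}.$$

Otherwise, $\lambda\ge1/(32\epsilon^2)$ and $2^{h+1}>\sigma^2$. Then $1+\sigma\le1+2^{(h+1)/2}\le3^h$, so

$$h\sqrt\lambda\ge\frac{\ln(1+\sigma)}{\epsilon\sqrt{32}\,\ln3}.$$

Since $8\sqrt{32}\ln3<50$, the expected regret is at least $B_T/50$ in both cases. Some fixed request sequence attains this bound. ∎
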